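# Global Convergence of Nonconvex Iteratively Reweighted Least Squares for Sparse Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the gap between the theory and the practice of iteratively reweighted least squares (IRLS), we study its nonconvex version, with exponent $\tau\in[0,1)$, for which the known recovery guarantees are local. We prove that when the smoothing parameter is lowered gradually, IRLS started from zero recovers every $k$-sparse vector in $\mathbb R^p$ from $O(k\log(ep/k))$ Gaussian measurements. The recovery is stable under noise and can be made superlinear. Moreover, we show that for signals with unequal magnitudes IRLS can succeed at sample sizes where basis pursuit fails. Additionally, we prove that the convex theory does not extend to $\tau<1$. There are matrices with the null space property of arbitrarily large order and arbitrarily small constant on which IRLS fails for every nonincreasing sequence of smoothing parameters.

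**Keywords:** iteratively reweighted least squares, nonconvex penalization, global convergence, continuation, null space property

## 1. Introduction

Sparse vectors are usually estimated by minimizing a penalty that favors zeros. The $\ell_1$-norm leads to a convex problem. Concave penalties, such as $\ell_\tau$ with $\tau<1$ and the logarithm, reduce the bias on large coefficients (Fan and Li, 2001) and need fewer measurements in experiments (Chartrand and Yin, 2008).

These advantages matter only if an algorithm finds the right solution. A standard choice is the IRLS method of Daubechies et al. (2010). Zhang et al. (2013) identified the penalty behind its convex version as a relativistic kinetic energy. They derived from it the nonconvex kinetic energy plus (KEP) penalty, which connects $\ell_1$ with $\ell_{1/2}$, and asked whether reweighting yields a consistent and nearly unbiased estimator. Their results concern a global minimizer or one step from a consistent initial estimator.

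Our work is motivated by the same question for the iteration itself. For $\tau=1$, Daubechies et al. (2010) proved global convergence under the null space property. Aravkin et al. (2019) exhibited failures at the boundary of that theorem and repaired them. Kümmerle et al. (2021) obtained a global linear rate, and Kümmerle et al. (2026) treated the nuclear norm.

For $\tau<1$, convergence is superlinear once an iterate is close to the truth (Daubechies et al., 2010; Peng et al., 2022). Other results bound the error in terms of the unknown limit (Lai et al., 2013) or use fresh data at every step (Kaushik et al., 2024). To our knowledge, it has remained open whether nonconvex IRLS reaches the local regime from its standard starting point.

We give three results.

- **Global convergence** (Theorem 1). With a simple smoothing schedule, IRLS converges for every $\tau\in[0,1)$, uniformly over sparse vectors. For Gaussian designs the sample size has the same order as for basis pursuit.
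- **Failure under the null space property** (Theorem 3). For any $\tau<1$, this property is insufficient, whichever nonincreasing smoothing rule is used.
- **Recovery beyond basis pursuit** (Theorem 5). For a fixed signal and truncated weights, about $2k_*\log p$ measurements suffice, provided $n\gg k\log\log(p/n)$. Here $k_*\le k$ measures how flat the signal is.

Several ingredients have precedents. Gradual smoothing was proposed by Chartrand and Yin (2008). Stagewise schedules were analyzed by Mukhoty et al. (2019) for convex robust regression. Mohimani et al. (2010) analyzed them for a smoothed $\ell_0$ gradient method, under a condition involving the operator norm of the design. Our count of false selections across scales is in the spirit of the analysis of orthogonal matching pursuit by Zhang (2011). The main new step is a reduction of IRLS to perturbed scalar recursions, which we control over a whole stage by a maximal inequality.

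Section 2 formulates the problem. Section 3 gives the algorithm and its convergence, Section 4 the counterexamples, and Section 5 the asymptotic result. Section 6 concludes. The longer proofs are in the appendices.

## 2. Problem Formulations

We observe $y=Xb^*+\xi$, where $X\in\mathbb R^{n\times p}$ has rank $n<p$. The vector $b^*\ne0$ has support $S$ with $|S|\le k$, and $b_{\min}=\min_{j\in S}|b_j^*|$. We write $x_j$ for the columns of $X$ and $X_J$ for a column submatrix. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

Fix $\tau\in[0,1)$ and a function $d$ on $[0,\infty)$ with
$$\max(1,s)^{2-\tau}\le d(s)\le(1+s^2)^{1-\tau/2}.\tag{1}$$
In particular, $d(s)\le1+s^2$ and $d(s)\le2\max(1,s)^{2-\tau}$. Given smoothing parameters $\epsilon^{(t)}>0$, IRLS computes
$$b^{(t)}=\operatorname*{argmin}_{b:\,Xb=y}\ \sum_{j=1}^p\frac{b_j^2}{d_j^{(t)}},\qquad d_j^{(t)}=d\big(|b_j^{(t-1)}|/\epsilon^{(t)}\big).\tag{2}$$
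The standard start is $b^{(0)}=0$, which makes $b^{(1)}$ the minimum-norm solution.

The upper bound in (1) gives the weights of Daubechies et al. (2010). They correspond to the penalty $\sum_j(b_j^2+\epsilon^2)^{\tau/2}$, or to $\sum_j\log(b_j^2+\epsilon^2)$ when $\tau=0$. The excluded value $\tau=1$ is the convex KEP penalty, and $\tau=1/2$ smooths the $\ell_{1/2}$ limit of the nonconvex one. The lower bound in (1) gives the *truncated weights* used by Peng et al. (2022).

The original smoothing rule is
$$\epsilon^{(t+1)}=\min\{\epsilon^{(t)},\,r_{K+1}(b^{(t)})/p\},\tag{3}$$
where $r_i(b)$ is the $i$th largest magnitude in $b$. The iteration stops if this value is zero.

The matrix $X$ has the *null space property* $\mathrm{NSP}(K,\gamma)$ if $\|h_J\|_1\le\gamma\|h_{J^c}\|_1$ for all $h\in\ker X$ and $|J|\le K$. Its restricted isometry constant is $\delta_s=\max_{|J|\le s}\|X_J^TX_J-I\|$.

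Put $\kappa=p/n$. We call $X$ *normalized* if $XX^T=\kappa I$. Multiplying $X$, $y$ and $\xi$ by $\sqrt\kappa\,(XX^T)^{-1/2}$ normalizes $X$ and leaves the iterates (2) unchanged.

We consider three questions.

1. Does nonconvex IRLS converge to $b^*$ from the standard start?
2. Is the null space property sufficient for this, as it is when $\tau=1$?
3. Does nonconvexity provably save measurements?

## 3. Sparse Estimation Based on Nonconvex Reweighting

### 3.1 The Continuation Algorithm

We keep the iteration (2) and specify only its smoothing parameters.

> **Algorithm 1.**
> **Input:** $X$, $y$, a start $b^{(0)}$, $\epsilon_1>0$ and $\eta\in(0,1]$.
>
> Let $L\ge2$ be the least integer with $(1+\eta)^{(2-\tau)^{L-2}}\ge\kappa$.
>
> **For** each stage $m=1,2,\dots$, perform $L$ steps of (2) with smoothing parameter $\epsilon_m$, and set $\epsilon_{m+1}=\epsilon_m/(1+\eta)$.

For fixed $\tau$ and $\eta$ we have $L=O(\log\log(3\kappa))$. The algorithm does not need to know $k$. We write
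$$\lambda_m=\kappa\epsilon_m,\qquad\Gamma_m=\lambda_m\min(1,\lambda_m/b_{\min})^{1-\tau}.$$

The proofs show that $\lambda_m$ acts as a threshold. The estimate of a coefficient well above it grows doubly exponentially from the level $\epsilon_m$, and $L$ steps are enough to complete this growth.

### 3.2 Global Convergence

**Theorem 1.** *There are constants $\delta\in(0,1)$ and $c,C>0$, depending only on $\tau$, with the following property. Let $\eta=1$, let $X$ be normalized, and assume one of the following:*

*(i) $\delta_{3k}\le\delta/\sqrt L$;*

*(ii) $X$ is the normalization of a matrix with independent standard Gaussian entries, and $n\ge Ck\log(ep/k)$.*

*Suppose that*
$$\|b^{(0)}-b^*\|_\infty\le\lambda_1\quad\text{and}\quad\|b^{(0)}_{S^c}\|\le\sqrt\delta\,\epsilon_1.\tag{4}$$
*Then at every step $t$ of every stage $m$ with $\|\xi\|\le\delta\sqrt k\,\lambda_m$,*
$$\|b^{(t)}-b^*\|\le C\big(\sqrt k\,\Gamma_m+\|\xi\|\big).\tag{5}$$
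*In case (ii) this holds with probability at least $1-4e^{-cn}$, simultaneously for all $k$-sparse $b^*$ and all $\xi$, $b^{(0)}$ and $\epsilon_1$. In particular, $b^{(t)}\to b^*$ when $\xi=0$.*

**Remarks.** Every starting point satisfies (4) once $\epsilon_1$ is large enough. For $b^{(0)}=0$ and $\xi=0$, one may take $\epsilon_1=2\|y\|/\kappa$.

With noise, stopping at the last admissible stage gives error $O(\|\xi\|)$. The factor $(\lambda_m/b_{\min})^{1-\tau}$ in (5) expresses the near unbiasedness of the penalty on large coefficients.

The sample size in (ii) has the order that basis pursuit requires for uniform recovery (Foucart et al., 2010). Case (i) covers randomly selected rows of a Hadamard or cosine matrix with $n\ge k\,\mathrm{polylog}(p)$ (Rudelson and Vershynin, 2008).

If $k$ is known, the global guarantee can be combined with a superlinear rate. Let $b_{[k]}$ retain the $k$ entries of $b$ that are largest in magnitude, and let $\sigma_k(b)=\|b-b_{[k]}\|$.

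**Corollary 2.** *In Theorem 1, let $\xi=0$ and use the update*
$$\epsilon_{m+1}=\min\big\{\epsilon_m/2,\ 3\sqrt{\kappa/\delta}\;\sigma_k(b^{(mL)})\big\},$$
*stopping if it is zero. Then (5) still holds. Moreover, $\Delta_m=\|b^{(mL)}-b^*\|/b_{\min}$ satisfies*
$$\Delta_{m+1}\le C'\sqrt k\,\kappa^3\,\Delta_m^{2-\tau},$$
*where $C'$ depends only on $\tau$.*

*Proof.* In both cases $\delta_{3k}\le\delta\le1/2$, as shown in Appendix B. If $Xb=y$, then
$$\|b_{[k]}-b^*\|\le2\|X(b_{[k]}-b)\|\le2\sqrt\kappa\,\sigma_k(b).$$
Hence $\sigma_k(b)\le\|b-b^*\|\le3\sqrt\kappa\,\sigma_k(b)$, and the algorithm can stop only at $b^*$.

Whenever the second term of the minimum is used, $\|b^{(mL)}-b^*\|\le\sqrt\delta\,\epsilon_{m+1}$. Thus (4) holds afresh, and Theorem 1 applies from that point. Finally, insert $\lambda_{m+1}\le3\kappa^{3/2}\delta^{-1/2}b_{\min}\Delta_m$ into (5). ∎

From $b^{(0)}=0$, the error therefore falls below $\varepsilon b_{\min}$ after
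$$O\big(L\,[\log(p\lambda_1/b_{\min})+\log\log(1/\varepsilon)]\big)$$
least squares steps.

## 4. Relationships Between Convex and Nonconvex Reweighting

For $\tau=1$, the property $\mathrm{NSP}(K,\gamma)$ with small $\gamma$ and $K$ slightly larger than $k$ guarantees recovery (Daubechies et al., 2010). No choice of constants or of a nonincreasing smoothing rule extends this to $\tau<1$.

**Theorem 3.** *For every $\tau\in[0,1)$ and $\gamma>0$ there is an integer $k$ with the following property. For every $K\ge1$ there are a matrix $X$ with $\mathrm{NSP}(K,\gamma)$ and a $k$-sparse $b^*$ such that the iteration (2), with $y=Xb^*$ and $b^{(0)}=0$, satisfies*
$$\inf_t\|b^{(t)}-b^*\|>0$$
*for every $d$ obeying (1) and every positive nonincreasing sequence $(\epsilon^{(t)})$.*

**Remarks.** One instance defeats all such sequences, including those chosen with knowledge of $b^*$. This covers rule (3), the rules of Aravkin et al. (2019) and Kümmerle et al. (2021), and Algorithm 1. When $\gamma<1$ and $K\ge k$, basis pursuit recovers the same $b^*$.

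The schedule in Theorem 1 also matters. Rule (3) can fail on matrices that satisfy its hypothesis.

**Proposition 4.** *For large $p$ and $k=\lceil8p^\tau\rceil+1$, there are a normalized $X$ with $\delta_{3k}\le3k/p$ and a $k$-sparse $b^*$ that IRLS with rule (3) and $b^{(0)}=0$ does not recover, for any $K\ge1$.*

*Proof.* Let $n=p-1$, and let $\ker X$ be spanned by the all-ones vector $\mathbf 1$. Then $X^TX=\kappa(I-\mathbf 1\mathbf 1^T/p)$, which gives the bound on $\delta_{3k}$. Take
$$b^*=(p-k+1,\ \mathbf 1_{k-1},\ 0),\qquad\text{so that}\qquad b^{(1)}=(p-k,\ 0_{k-1},\ -\mathbf 1_{p-k}).$$
All later smoothing parameters are at most $1/p$, and all later iterates have the form $b^{(1)}+\theta\mathbf 1$.

Suppose $|\theta|\le1/p$. The weights $1/d_j$ are at most $4\epsilon^{2-\tau}$ on the first and last groups of coordinates. They are at least $(p\epsilon)^{2-\tau}/2$ on the middle group. Minimizing over $\theta$ gives a next value with $|\theta^+|\le8p^{\tau-1}/(k-1)\le1/p$. Thus $|\theta|\le1/p$ forever, whereas $b^*$ corresponds to $\theta=1$. ∎

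## 5. Asymptotic Properties

We now fix the signal and define its effective sparsity
$$k_*=\max_{j\in S}\ \frac1{(b_j^*)^2}\sum_{i:\,|b_i^*|\le|b_j^*|}(b_i^*)^2\ \in[1,k].$$
Ratios of this kind also govern successive detection of coefficients (Fletcher et al., 2012).

**Theorem 5.** *Fix $\tau\in[0,1)$ and $\eta\in(0,1]$, and let $d(s)=\max(1,s)^{2-\tau}$. Let $X$ have independent standard Gaussian entries, and let $y=Xb^*$ with $b^*$ deterministic. Suppose that $p\to\infty$ with*
$$p/n\to\infty,\qquad k\log\log(p/n)=o(n),\qquad n\ge2(1+\eta)^{12}\,k_*\log p.$$
*Then, with probability tending to one, Algorithm 1 with $b^{(0)}=0$ and any deterministic $\epsilon_1\ge\|b^*\|_\infty/\kappa$ converges to $b^*$.*

**Remarks.** When $k\to\infty$ and $k/p\to0$, basis pursuit needs $(2-o(1))k\log(p/k)$ Gaussian measurements, whatever the magnitudes are (Donoho and Tanner, 2009; Amelunxen et al., 2014). Suppose also that $k=p^{o(1)}$, and take $\eta$ small.

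- For every signal, IRLS needs essentially no more measurements than basis pursuit.
- For magnitudes $1,2,\dots,k$ we have $k_*\sim k/3$, so about one third as many suffice.
- For magnitudes $2^{-1},\dots,2^{-k}$ we have $k_*\le4/3$. Then $n\gg k\log\log p+\log p$ suffices, and the saving is an unbounded factor.

## 6. Conclusion

We have shown that nonconvex IRLS converges globally under gradual smoothing, for Gaussian designs and for normalized designs with a small restricted isometry constant. It can need fewer measurements than basis pursuit. The null space property, which is sufficient in the convex case, is not sufficient for any $\tau<1$.

Three points are not settled here. We do not know whether the factor $\sqrt L$ in Theorem 1(i) can be removed. We have not proved that the sample size in Theorem 5 is necessary. We have also not determined how the published adaptive rules behave on Gaussian designs.

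## Appendix A. Two Lemmas

Throughout this appendix $X$ is normalized. For each step $t$, choose a set $T_t\supseteq S$. Dropping the index $t$, put $D=\mathrm{diag}(d_j)$ and
$$v=\kappa(XDX^T)^{-1}y,\qquad g=X^Tv,\qquad R=\frac1\kappa\sum_{j\notin T}(d_j-1)x_jx_j^T.$$
The new iterate is $b=Dg/\kappa$, and $\|g\|^2=\kappa\|v\|^2$. Define
$$f_j=\begin{cases}b_j^*-(d_j-1)g_j/\kappa,&j\in T,\\0,&j\notin T,\end{cases}\qquad z=g-f.$$

**Lemma 6.** *We have $\|v\|\le\|Xf+\xi\|$ and*
$$z=(X^TX-I)f+X^T\xi-X^TRv.\tag{6}$$
*For $j\notin T$, $b_j=d_jz_j/\kappa$. For $j\in T$,*
$$b_j=\frac{d_j}{\kappa+d_j-1}(b_j^*+z_j),\tag{7}$$
$$\max\{|f_j|,|b_j-b_j^*|\}\le\min(1,\kappa/d_j)\,|b_j^*|+|z_j|.\tag{8}$$

*Proof.* Since $XX^T=\kappa I$,
$$y=XDX^Tv/\kappa=v+Rv+X(b^*-f).$$
Thus $(I+R)v=Xf+\xi$. As $R\succeq0$, this gives the norm bound, and multiplying by $X^T$ gives (6). Outside $T$ we have $g_j=z_j$.

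For $j\in T$, solving $g_j=f_j+z_j$ gives $g_j=\pi_j(b_j^*+z_j)$, where
$$\pi_j=\frac{\kappa}{\kappa+d_j-1}\le\min(1,\kappa/d_j).$$
This proves (7), and also $f_j=\pi_jb_j^*-(1-\pi_j)z_j$. The factor in (7) lies in $[1-\pi_j,1]$, so (8) follows. ∎

Now run Algorithm 1 up to some step $\bar t$. Let $Z_{m,j}$ be the maximum of $|z_j^{(t)}|$ over the steps $t\le\bar t$ of stage $m$, with $Z_{0,j}=0$. Say that a vector $b$ *detects* $j$ if $|b_j|\ge|b_j^*|/4$. Define
$$\phi_{m,j}=\begin{cases}|b_j^*|,&|b_j^*|<(1+\eta)^4\lambda_m,\\16\lambda_m\big(\kappa|b_j^*|/\lambda_m\big)^{\tau-1},&\text{otherwise}.\end{cases}$$

For $j\in S$ and $u=|b_j^*|/\lambda_m$, we have $\phi_{m,j}\le256\lambda_m\min(u,u^{\tau-1})$. Summing two geometric series for each $j$ gives
$$\|\phi_m\|\le256\sqrt k\,\Gamma_m,\qquad\sum_m\|\phi_m\|^2/\lambda_m^2\le C_{\tau,\eta}\,k.\tag{9}$$
The second bound relies on $\tau<1$.

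**Lemma 7.** *Suppose that $(\eta\kappa)^{2-\tau}\ge\kappa$, and that $b^{(0)}$ detects every $j$ with $|b_j^*|\ge(1+\eta)^4\lambda_1$. Then for each step $t\le\bar t$ of stage $m$ and each $j\in T_t$,*
$$\max\{|f_j^{(t)}|,|b_j^{(t)}-b_j^*|\}\le\phi_{m,j}+\frac3\eta\,(Z_{m,j}+Z_{m-1,j}).$$

*Proof.* Write $\beta=|b_j^*|$. By (8), the left side is at most $\beta+Z_{m,j}$. This settles the claim if $\beta<(1+\eta)^4\lambda_m$, or if $\max(Z_{m,j},Z_{m-1,j})>\eta\beta/(1+\eta)$.

In the remaining case $j\in S$. Each existing stage $l\in\{m-1,m\}$ then satisfies
$$\beta\ge(1+\eta)^3\lambda_l,\qquad|b_j^*+z_j|\ge\beta/(1+\eta)\ \text{ at all its steps up to }\bar t.$$
Within such a stage, let $s_i=|b_j|/\epsilon_l$ after $i$ steps. By (7),
$$s_i\ge(1+\eta)^2\frac{\kappa\,d(s_{i-1})}{\kappa+d(s_{i-1})}\ge(1+\eta)\min\{d(s_{i-1}),\eta\kappa\}.$$
Since $\eta\kappa\ge1$ and $d(s)\ge\max(1,s)^{2-\tau}$, induction gives
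$$s_i\ge\min\big\{\eta\kappa,\ (1+\eta)^{(2-\tau)^{i-1}}\big\}\qquad(i\ge1).$$
In a complete stage, therefore, $s_{L-1}\ge\eta\kappa$.

If $s_{i-1}\ge\eta\kappa$, then $d(s_{i-1})\ge\kappa$, and (7) shows that the next iterate detects $j$. Conversely, detection implies $s_i\ge(1+\eta)^3\kappa/4\ge\eta\kappa$. Hence $j$ is detected at the end of a complete stage, and detection persists once it holds.

It follows that $j$ is detected at the start of stage $m$ (by hypothesis if $m=1$) and throughout that stage. Thus $d_j^{(t)}\ge(\kappa\beta/(4\lambda_m))^{2-\tau}$, and (8) gives the bound $\phi_{m,j}+Z_{m,j}$. ∎

## Appendix B. The Proof of Theorem 1

We use two properties of $X$.

**(A)** For every $J$ with $|J|\le3k$, we can write $X_J^TX_J-I=G_1+G_2$ with $\sqrt L\,\|G_1\|+\|G_2\|_F\le\delta$.

**(B)** For every $J$, $\ \sqrt L\,\|X_J\|^2\le C_0\kappa+\delta|J|/k$.

Here $C_0$ depends only on $\tau$, and not on $\delta$. Property (A) implies $\delta_{3k}\le\delta$.

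Property (A) also gives a maximal inequality. For at most $L$ vectors $f^{(t)}\in\mathbb R^J$ of norm at most $M$,
$$\Big\|\max_t\big|(X_J^TX_J-I)f^{(t)}\big|\Big\|\le\delta M,\tag{10}$$
where the maximum is coordinatewise. For $G_1$, bound each squared maximum by the sum over $t$. For $G_2$, apply the Cauchy–Schwarz inequality to each row.

### B.1 Verification of (A) and (B)

We use $L\le C_\tau\log(e\kappa)\le C_\tau\kappa$.

*Case (i).* Property (A) holds with $G_2=0$. Split an arbitrary $J$ into $\lceil|J|/k\rceil$ sets of size at most $k$. Each block of $X_J^TX_J-I$ has norm at most $\delta_{3k}$. Hence $\|X_J\|^2\le2+\delta|J|/(k\sqrt L)$, which gives (B).

*Case (ii).* Both properties depend only on $X^TX$. We may therefore take $X$ to be $\sqrt\kappa$ times the first $n$ rows of a Haar matrix in $SO(p)$.

We use two standard concentration inequalities (Meckes, 2019, Chapter 5; Vershynin, 2018, Chapter 5). For a unit vector $w$ and a function $\Phi$ that is 1-Lipschitz in the Frobenius norm,
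$$P\big(|\|Xw\|-1|>u\big)\le2e^{-c_0nu^2},\qquad P\big(|\Phi(X)-\operatorname{med}\Phi(X)|>u\big)\le2e^{-c_0nu^2},$$
where $c_0$ is absolute.

The first inequality and a $1/4$-net show that, for fixed $J$ and $\sqrt{|J|/n}+u\le1$,
$$P\Big(\|X_J^TX_J-I\|>C_3\big(\sqrt{|J|/n}+u\big)\Big)\le2e^{-nu^2},\tag{11}$$
where $C_3$ is absolute.

Fix $J$ with $|J|=3k$, and put
$$\mathcal K=\big\{Y:\|Y^TY-I\|\le2C_3\sqrt{3k/n}\big\}.$$
By (11), the Frobenius distance from $X_J$ to $\mathcal K$ has median zero. By the second concentration inequality and a union bound, this distance is at most $\delta/10$ for all such $J$, except with probability
$$2\binom p{3k}e^{-c_0n\delta^2/100}\le2e^{-cn}.$$

Write $X_J=Y+E$ with $Y\in\mathcal K$ and $\|E\|_F\le\delta/10$. Take
$$G_1=Y^TY-I,\qquad G_2=Y^TE+E^TY+E^TE.$$
For large $C$, the assumption on $n$ makes $n/(kL)$ as large as we wish. Thus $\sqrt L\,\|G_1\|\le\delta/2$ and $\|G_2\|_F\le5\|E\|_F\le\delta/2$. Smaller sets inherit the decomposition, which proves (A).

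Next apply the first concentration inequality on a $1/2$-net for every $J$. With probability at least $1-2e^{-n}$, every $J$ of size $i\ge1$ satisfies
$$\|X_J\|^2\le C_4\big(1+i\log(ep/i)/n\big),$$
where $C_4$ is absolute. Use the inequality $i\log(ep/i)\le i\ell+pe^{-\ell}$ with $\ell=\frac12\log L\le\sqrt L$. It gives
$$\sqrt L\,\|X_J\|^2\le C_4\big(\sqrt L+\kappa+iL/n\big).$$
This is (B) once $n\ge C_4kL/\delta$.

### B.2 The Induction

Choose
$$T_t=S\cup\big\{j:\ |b_j^{(t'-1)}|>\sqrt\delta\,\epsilon^{(t')}\text{ for some }t'\le t\big\}.$$
Outside $T_t$ we have $d_j^{(t)}\le1+\delta\le2$.

Put $C_1=16\cdot1600^2$ and $C_2=1+4(C_0+C_1)$, and require $C_2\delta\le1/32$. Call step $t$ *good* if
$$|T_t|\le2k\qquad\text{and}\qquad\sum_{j\notin T_t}\big(b_j^{(t-1)}/\epsilon^{(t)}\big)^2\le C_1\kappa k.$$

By (4), step 1 is good with $T_1=S$, and the hypotheses of Lemma 7 hold for $\eta=1$. Suppose that steps $1,\dots,\bar t$ are good, and that $\bar t$ lies in a stage $\bar m$ with $\|\xi\|\le\delta\sqrt k\lambda_{\bar m}$. We prove (5) up to step $\bar t$, and then show that step $\bar t+1$ is good.

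*Step 1: the matrix $R$.* At a good step, let $J_u=\{j\notin T_t:d_j-1>u\}$. Then
$$\kappa R=\int_0^\delta X_{J_u}X_{J_u}^T\,du,\qquad\int_0^\delta|J_u|\,du\le C_1\kappa k.$$
Property (B) gives $\sqrt L\,\|R\|\le(C_0+C_1)\delta$.

*Step 2: a recursion over stages.* Fix any $J\supseteq T_{\bar t}$ with $|J|\le3k$. Let $\zeta_m=\|(Z_{m,j})_{j\in J}\|$. Let $M_m$ be the maximum of $\|f^{(t)}\|$ over the steps $t\le\bar t$ of stage $m$.

We have $\|X_J\|\le2$ and $\|v^{(t)}\|\le2M_m+\|\xi\|$. Apply (10) to the first term of (6), and sum squares over $t$ for the last term. This gives
$$\zeta_m\le\delta M_m+2\|\xi\|+2(C_0+C_1)\delta\,(2M_m+\|\xi\|)\le C_2\delta M_m+3\|\xi\|.$$
Lemma 7 gives $M_m\le\|\phi_m\|+3\zeta_m+3\zeta_{m-1}$. Combining the two bounds,
$$\zeta_m\le2C_2\delta\|\phi_m\|+\tfrac18\zeta_{m-1}+4\|\xi\|.\tag{12}$$

*Step 3: the error.* Since $\Gamma_{m-1}\le4\Gamma_m$, induction on (12) with (9) yields $\zeta_m\le32\sqrt k\,\Gamma_m+5\|\xi\|$. By Lemma 7, both $M_m$ and $\|(b^{(t)}-b^*)_{T_t}\|$ are at most $736\sqrt k\,\Gamma_m+30\|\xi\|$. Hence
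$$\|v^{(t)}\|\le1472\sqrt k\,\Gamma_m+61\|\xi\|\le1600\sqrt k\,\lambda_m.$$
Outside $T_t$,
$$\|b^{(t)}_{T_t^c}\|\le2\|g^{(t)}\|/\kappa=2\|v^{(t)}\|/\sqrt\kappa.\tag{13}$$
These bounds prove (5).

*Step 4: the next step is good.* Since $\epsilon^{(\bar t+1)}\ge\lambda_{\bar m}/(2\kappa)$, inequality (13) gives
$$\sum_{j\notin T_{\bar t+1}}\big(b_j^{(\bar t)}/\epsilon^{(\bar t+1)}\big)^2\le16\kappa\|v^{(\bar t)}\|^2/\lambda_{\bar m}^2\le C_1\kappa k.$$

It remains to bound $|T_{\bar t+1}|$. Divide (12) by $\lambda_m$ and take Euclidean norms over $m\le\bar m$. We have $\lambda_{m-1}=2\lambda_m$ and $\sum_{m\le\bar m}\|\xi\|^2/\lambda_m^2\le\frac43\delta^2k$. With (9), this yields
$$\sum_{m\le\bar m}\zeta_m^2/\lambda_m^2\le C_5\delta^2k,\tag{14}$$
where $C_5$ depends only on $\tau$.

Now choose $J$ with $T_{\bar t}\subseteq J\subseteq T_{\bar t+1}$ and $|J|=\min(3k,|T_{\bar t+1}|)$. Each $j\in J\setminus S$ belongs to $T_{t+1}\setminus T_t$ for some $t\le\bar t$. If $t$ is in stage $m$, then
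$$2|z_j^{(t)}|/\kappa\ge|b_j^{(t)}|>\sqrt\delta\,\epsilon_m/2,$$
so $Z_{m,j}>\sqrt\delta\,\lambda_m/4$.

By (14), $|J\setminus S|\le16C_5\delta k$. We finally require $16C_5\delta\le1$. Then $|J|\le2k$, which forces $J=T_{\bar t+1}$. Thus step $\bar t+1$ is good. ∎

## Appendix C. The Proof of Theorem 3

We combine two kinds of blocks. One defeats schedules that decrease slowly, and the other defeats schedules that skip a range of values.

*Constants.* Choose an integer $H\ge3$ with $3/(H-2)\le\gamma$. Choose $\rho\in(0,1/2]$ with $8H^3\rho^{1-\tau}\le1$. Put
$$B=\frac2{\rho^2},\qquad A=4\Big(2+\frac1{1-2^{\tau-1}}\Big),\qquad\mu=\frac1{2AB^2},\qquad N=\lceil H/\mu\rceil.$$
Define the levels $a_i=\mu2^{-i}/K$ for $0\le i\le N$.

*The instance.* Each block has its own coordinates, a direction $h$, and a base point $\bar b$.

- In the **slow block**, let the vector $a$ list each level $a_i$ exactly $2^iK$ times. Put $h=(1,-a)$, $\bar b=(0,a)$ and $b^*=\bar b+h=(1,0)$.
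- In the **fast block** $i$, for $0\le i\le N$, put $h=(1,1,-K^{-1}\mathbf 1_{HK})$ and $\bar b=a_i(0,H,\mathbf 1_{HK})$. Put $b^*=\bar b+a_iKh=a_i(K,K+H,0)$.

Let $X$ be any matrix of full row rank whose kernel is spanned by these directions. The full vector $b^*$ has $k=2N+3$ nonzero entries, a number that does not depend on $K$.

In each block $\|h\|_1\ge H+1$, while any $K$ entries of $h$ have total magnitude at most 3. Summing over the blocks proves $\mathrm{NSP}(K,\gamma)$.

Given the smoothing sequence, (2) decouples over the blocks. In each block the iterate is $\bar b+\theta h$, and its first coordinate equals $\theta$. With $w_j=1/d_j$, the next value satisfies
$$|\theta^+|=\frac{|\sum_jw_jh_j\bar b_j|}{\sum_jw_jh_j^2}\le d(|\theta|/\epsilon)\,\Big|\sum_jw_jh_j\bar b_j\Big|.\tag{15}$$
The first step has unit weights, so we may set $\epsilon^{(1)}=\infty$.

*Fast blocks.* Suppose that no $\epsilon^{(t)}$ lies in $(\rho a_i,a_i/\rho)$. We claim that $|\theta^{(t)}|\le\rho a_i$ for all $t\ge1$ in fast block $i$.

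Rescale so that $a_i=1$. Since $h\perp\bar b$, we have $\theta^{(1)}=0$. The sum in (15) equals $H(w'-w'')$, where $w'$ and $w''$ are the weights at the values $H+\theta$ and $1-\theta/K$. If $|\theta|\le\rho$, both values lie in $[1/2,2H]$. There are two cases.

- If $\epsilon\ge1/\rho$, then $w',w''\in[1-4H^2\rho^2,1]$ and $d(|\theta|/\epsilon)\le2$. Hence $|\theta^+|\le8H^3\rho^2\le\rho$.
- If $\epsilon\le\rho$, then $w',w''\le4\epsilon^{2-\tau}$ and $d(|\theta|/\epsilon)\le2(\rho/\epsilon)^{2-\tau}$. Hence $|\theta^+|\le8H\rho^{2-\tau}\le\rho$.

This proves the claim. In the original scale $b^*$ corresponds to $\theta=a_iK$, so the error is always at least $a_i/2$.

*The slow block.* Let $\hat\epsilon$ denote $\epsilon$ clipped to $[a_N,a_0]$. Suppose that $\hat\epsilon^{(t+1)}\ge\hat\epsilon^{(t)}/B$ for all $t$. We claim that $|\theta^{(t)}|\le\hat\epsilon^{(t)}$ for all $t\ge1$.

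Initially $|\theta^{(1)}|\le\|a\|^2\le2\mu a_0\le\hat\epsilon^{(1)}$. For $|\theta|\le1/2$, summing geometric series on both sides of $\epsilon$ gives
$$\Big|\sum_jw_jh_j\bar b_j\Big|\le4\mu\sum_{i=0}^Na_i\min(1,\epsilon/a_i)^{2-\tau}\le A\mu\,\hat\epsilon\,\min(1,\epsilon/\hat\epsilon)^{2-\tau}.$$
The induction hypothesis gives $|\theta|\le\min(1/2,B\hat\epsilon)$, and so
$$d(|\theta|/\epsilon)\le2B^2\max(1,\hat\epsilon/\epsilon)^{2-\tau}.$$
By (15), $|\theta^+|\le2AB^2\mu\hat\epsilon=\hat\epsilon$, which proves the claim. Since $b^*$ corresponds to $\theta=1$, the error is always at least $1/2$.

*Every schedule fails.* If the hypothesis for the slow block does not hold, then $u=\hat\epsilon^{(t+1)}<\hat\epsilon^{(t)}/B$ for some $t$. By monotonicity, the whole sequence avoids the interval $(u,Bu)\subseteq[a_N,a_0]$.

Some level $a_i$ lies in $[u/\rho,2u/\rho]$. For this level, $(\rho a_i,a_i/\rho)\subseteq(u,Bu)$. Hence fast block $i$ fails. ∎

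## Appendix D. The Proof of Theorem 5

Normalize $X$. We may assume $k=|S|$. Put $Q=X_S^TX_S$. Since $kL=o(n)$, (11) shows that $\sqrt L\,\|Q-I\|=o(1)$ on an event of probability tending to one that is determined by $Q$. We condition on $Q$ in this event.

*An auxiliary iteration.* Run Algorithm 1 with $d_j^{(t)}$ forced to equal 1 for $j\notin S$. Lemmas 6 and 7 apply with $T_t=S$ and $R=0$, because their proofs use the rule for $d_j^{(t)}$ only on $S$. The condition $(\eta\kappa)^{2-\tau}\ge\kappa$ holds eventually.

In this iteration,
$$f_S=\big(I+(D_S-I)Q/\kappa\big)^{-1}b_S^*,\qquad b_S=D_SQf_S/\kappa.$$
Hence all the vectors $f^{(t)}$ are functions of $Q$.

Let $M_m$ be the maximum of $\|f^{(t)}\|$ over stage $m$, with $M_0=0$. By (6), $\|(Z_{m,j})_{j\in S}\|\le\sqrt L\,\|Q-I\|M_m$. Lemma 7 then gives, uniformly in $m$,
$$M_m\le\|\phi_m\|+o(1)(M_m+M_{m-1}).\tag{16}$$

For every $u>0$, the definition of $k_*$ gives $\sum_{|b_j^*|<u}(b_j^*)^2\le k_*u^2$. In particular, at most $4k_*$ magnitudes lie in $[u,2u)$. Summing over dyadic ranges for the large coefficients, we obtain
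$$\|\phi_m\|\le\big[(1+\eta)^4+C_\tau\kappa^{\tau-1}\big]\sqrt{k_*}\,\lambda_m.$$
Together with (9) and (16), this yields
$$\sup_m\frac{M_m^2}{\lambda_m^2}\le(1+o(1))(1+\eta)^8k_*,\qquad\sum_m\frac{M_m^2}{\lambda_m^2}=O(k).\tag{17}$$

We have $b^{(t)}-b^*=(X^TX/\kappa-I)f^{(t)}$, and $X^TX/\kappa$ is an orthogonal projection. Thus the auxiliary iteration converges to $b^*$.

*The two iterations coincide.* Outside $S$, the auxiliary iterate equals $g_j^{(t)}/\kappa$. The truncated function $d$ equals 1 on $[0,1]$. It therefore suffices to show that
$$|g_j^{(t)}|\le\lambda_m/(1+\eta)\quad\text{for all }j\notin S,\text{ all }m,\text{ and all }t\text{ in stage }m.\tag{18}$$

The law of $X^TX$ is invariant under orthogonal transformations of the coordinates in $S^c$, and these fix $Q$. Given $Q$, the vector $g^{(t)}_{S^c}=X_{S^c}^TX_Sf_S^{(t)}$ is therefore spherically symmetric. Its squared norm is at most $\kappa\|Q\|M_m^2$.

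A coordinate of a uniform unit vector in $\mathbb R^{p-k}$ exceeds $u$ in magnitude with probability at most $2e^{-(p-k)u^2/2}$. Hence each inequality in (18) fails with conditional probability at most $2e^{-n/(2V_m)}$, where
$$V_m=(1+\eta)^2\,\frac p{p-k}\,\|Q\|\,\frac{M_m^2}{\lambda_m^2}.$$

By (17), $\sum_mV_m=O(k)$, and eventually $V_m\le(1+\eta)^{11}k_*$ for all $m$. Thus $n/(2V_m)\ge u_0:=(1+\eta)\log p$. Since $ue^{-u}$ decreases for $u\ge1$,
$$e^{-n/(2V_m)}\le\frac{2V_m}n\,u_0e^{-u_0}.$$

A union bound over $j$, $t$ and $m$ shows that (18) fails with conditional probability at most
$$\frac{4pL}n\,u_0e^{-u_0}\sum_mV_m=O\Big(\frac{kL}n\,p^{-\eta}\log p\Big)\to0.$$
This completes the proof. ∎

## References

D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

A. Aravkin, J. V. Burke and D. He (2019). IRLS for sparse recovery revisited: examples of failure and a remedy. arXiv preprint.

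R. Chartrand and W. Yin (2008). Iteratively reweighted algorithms for compressive sensing. *ICASSP*.

I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk (2010). Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics* 63.

D. L. Donoho and J. Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society* 22.

J. Fan and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96.

A. K. Fletcher, S. Rangan and V. K. Goyal (2012). Ranked sparse signal support detection. *IEEE Transactions on Signal Processing* 60.

S. Foucart, A. Pajor, H. Rauhut and T. Ullrich (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *Journal of Complexity* 26.

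C. Kaushik, J. Romberg and V. Muthukumar (2024). Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. *NeurIPS*.

C. Kümmerle, T. Masak and D. Stöger (2026). Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.

C. Kümmerle, C. Mayrink Verdun and D. Stöger (2021). Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*.

M.-J. Lai, Y. Xu and W. Yin (2013). Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization. *SIAM Journal on Numerical Analysis* 51.

E. S. Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky and C. Jutten (2010). Sparse recovery using smoothed $\ell^0$ (SL0): convergence analysis. arXiv preprint.

B. Mukhoty, G. Gopakumar, P. Jain and P. Kar (2019). Globally-convergent iteratively reweighted least squares for robust regression problems. *AISTATS*.

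L. Peng, C. Kümmerle and R. Vidal (2022). Global linear and local superlinear convergence of IRLS for non-smooth robust regression. *NeurIPS*.

M. Rudelson and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 61.

R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

T. Zhang (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory* 57.

Z. Zhang, S. Zhao, Z. Shen and S. Zhou (2013). Kinetic energy plus penalty functions for sparse estimation. arXiv:1307.5601.
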